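\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Effective Sample Size for Stable Predictor Selection\\ in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many independent rows a time series of length $T$ is worth to an arbitrary predictor selection procedure. We assume a common marginal law and $\beta$-mixing at a logarithmic rate beyond a known lag $g$; every algebraic rate qualifies. Let $\tau$ be the largest factor by which dependence inflates the variance of a sample mean. We construct a signed subsample average that estimates the selection probabilities any base procedure would have on $n$ independent rows, for $n$ up to a constant times $T/(\tau+g)$. Outside one event of small probability, its mean squared error is at most a constant times Hoeffding's i.i.d.\ bound multiplied by $\tau$, plus a second-order term. This gives finite sample bounds on the inclusion of low, and the exclusion of high, selection probability predictors. Under mild conditions on the parameters the order $T/(\tau+g)$ is minimax optimal. The method takes exponential time. We show that, for $n$ proportional to $T$, this is unavoidable for methods that see only the outputs of the base procedure.
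\end{abstract}

\section{Introduction}

Most of what is known about predictor selection procedures concerns independent rows. The same procedures are routinely applied to time series, to choose lags and exogenous predictors. \citet{bijral2019} proposed a form of stability selection for this setting whose guarantee does not depend on the base procedure. The series is cut into blocks of length $a_T$, every second block is dropped, and the remaining blocks are compared with independent ones.

The comparison requires $T\beta(a_T)/a_T$ to be small. If the mixing coefficient $\beta(t)$ decays like $t^{-r}$, only about $T^{r/(r+1)}$ independent units remain. A sample mean often does much better. When autocorrelations are summable, it is as accurate as a mean of a constant times $T$ independent rows, however slowly $\beta$ decays.

A general selection procedure is very different from a mean. It may react to interactions of any order among the rows, and one dependent pair may change its output. One might therefore expect blocking to be the best that can be done for all procedures at once. We show instead that, as soon as $\beta$ decays at a logarithmic rate, every procedure can be given the effective sample size of the worst sample mean, apart from the cost of one fixed mixing lag.

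\subsection{Contribution}

Let $p_{k,n}$ be the probability that the base procedure selects predictor $k$ from $n$ independent rows. Let $g$ and $\tau$ be as in the abstract. Under the two assumptions of Section~\ref{sec:assume} we prove the following.
\begin{enumerate}
\item A new stability measure, the signed block average (SBA), estimates $p_{k,n}$ whenever $T$ is a large multiple of $(\tau+g)n$. Outside an event of small probability that is common to all predictors, the leading term of its mean squared error is at most a constant times $(\tau n/T)\,p_{k,n}(1-p_{k,n})$ (Theorem~\ref{thm:main}).
\item Thresholding this measure gives error bounds in the style of \citet{shah2013}, again outside an event of small probability. Here $\tau$ need only be measured within one block. In effect the loss $a_T$ of blocking is replaced by $g$ plus the variance inflation within a block, and the latter is at most $a_T$ (Theorem~\ref{thm:control}).
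\item No estimator can avoid either $\tau$ or $g$ in the sample size. When $n$ is proportional to $T$, a black-box method also needs exponentially many calls to the base procedure (Theorem~\ref{thm:lower}).
\end{enumerate}
We assume neither uniform mixing nor a Markov property. The results thus cover the algebraically mixing processes of \citet{bijral2019}, including Gaussian vector autoregressions.

\subsection{Related Work}

Stability selection is due to \citet{meinshausen2010}. \citet{shah2013} expressed its guarantees through the selection probabilities of the base procedure, and \citet{beinrucker2016} used more than two disjoint subsamples. For i.i.d.\ rows the stability score is a U-statistic, and \citet{hoeffding1948} bounds its variance by $(n/T)\,p_{k,n}(1-p_{k,n})$. The classical theory of U-statistics under $\beta$-mixing \citep{yoshihara1976} keeps the order $n$ fixed.

The closest work is \citet{bijral2019}, which rests on the independent blocks of \citet{yu1994}. Its benchmark is the behaviour of the base procedure on long dependent blocks, which dependence may already have spoiled. Our benchmark is its behaviour on independent rows. Spacing under $\beta$-mixing also underlies the time series knockoffs of \citet{chi2021}. \citet{ziemann2024} remove the block length from the leading term of the risk for empirical risk minimization with square loss. \citet{blanc2024} transfer arbitrary procedures between two models of contaminated data, at a polynomial cost in sample size.

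Several ideas in our proof are borrowed. The Cantor-like arrangement of blocks comes from \citet{merlevede2009}. Restricting to a set of bounded density is related to ``$\rho$-mixing except on small sets'' \citep[Section~2.4]{bradley2005}. The weights were suggested by the inclusion--exclusion measure of \citet{shearer1985}, and the min--max step by symmetric alternation \citep{russell1998}. We use the Poisson expansion of \citet{last2011}. We bound its terms of degree three and higher from the first two, following the pattern of the extension theorem of \citet{lyons1998}.

\section{Preliminaries}

We observe rows $Z_1,\ldots,Z_T$ in a standard Borel space $\cZ$, each with law $\pi$. For a set $U$ of times, write $Z_U=(Z_t)_{t\in U}$. In the VAR-X model
\[
\mathbf y_t=\sum_{i=1}^{\tilde p}\mathbf A_i\mathbf y_{t-i}+\sum_{i=0}^{s}\mathbf C_i\mathbf x_{t-i}+\mathbf u_t,
\]
a row holds the response together with all $p$ candidate lags and exogenous predictors. The population regression is then determined by $\pi$. The model is only an example and is not assumed.

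Total variation distance is $\sup_A|P(A)-Q(A)|$. The coefficient $\beta(t)$ is the supremum over $s$ of the distance between the joint law of $(Z_i)_{i\le s}$ and $(Z_i)_{i\ge s+t}$ and the product of their laws. It is nonincreasing in $t$.

The \emph{variance inflation} $\tau(a)$ is the least nonnegative number such that
\begin{equation}\label{eq:tau}
\Var\Big(\sum_{t\in U}h(Z_t)\Big)\le \tau(a)\,|U|\,\Var_\pi h
\end{equation}
for every bounded measurable $h$ and every set $U$ contained in $a$ consecutive times. If $\rho(t)$ bounds the maximal correlation between $Z_s$ and $Z_{s+t}$ for all $s$, expanding the variance gives
\begin{equation}\label{eq:taubound}
\tau(a)\le\min\Big\{a,\ 1+2\sum_{t=1}^{a-1}\rho(t)\Big\}.
\end{equation}
Note that $\tau$ depends only on the laws of pairs of rows.

\section{Stable Predictor Selection}

A base procedure $\hat S_n$ maps $n$ rows to a subset of $\{1,\ldots,p\}$, with complement $\hat N_n$. Let $f_k(z_1,\ldots,z_n)$ be the indicator of $k\in\hat S_n$, averaged over the orderings of the rows and over any internal randomness. Put
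\[
p_{k,n}=\int f_k\,d\pi^n,\qquad L_\theta=\{k:p_{k,n}\le\theta\},\qquad H_\theta=\{k:p_{k,n}>\theta\}.
\]
Expectations involving $\hat S_n$ or $\hat N_n$ always refer to $n$ independent rows.

Fix an integer $g$ with $1\le g\le T/3$. We arrange times in a ternary tree. A node of level $0$, or leaf, is a block of $g$ consecutive times. A node of level $j$ is the union of three nodes of level $j-1$, its children, with $2^{j-1}g$ unused times between neighbouring children. It contains $3^jg$ times and spans $(3^{j+1}-2^{j+1})g$ times. The root starts at time $1$ and has the largest level $K$ with $3^{K+1}g\le T$. It contains $N=3^Kg>T/9$ times. We set
\[
\gamma_j=(j+20)^{-2},\qquad \lambda=n/N.
\]

The idea is as follows. At most nodes the three children behave almost as if they were independent. At the few other nodes, no subsample should contain two rows. We cannot simply discard those rows, since that would bias the result. We therefore use signed weights that keep the first-order contribution of every row. The bad nodes are unknown, so two players each propose a sparse set of them, one to lower the score and the other to raise it. We will show that once the truly bad nodes are marked, further sparse marking hardly moves the score. Either player can then force the right answer.

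\subsection{Definitions}

\subsubsection{Markings}

A \emph{marking} $G$ is a set of non-leaf nodes. It is \emph{proper} if every unmarked non-leaf node has an unmarked child.

\begin{definition}[Admissible marking]\label{def:adm}
Define $W_I(G)=|I|$ for a leaf $I$, and $W_I(G)=0$ for $I\in G$. For an unmarked node $I$ of level $j\ge1$ with children $I_1,I_2,I_3$, define
\[
W_I(G)=\sum_{i=1}^3W_{I_i}(G)\times
\begin{cases}1&\text{if no child is marked,}\\ 100/\gamma_j^2&\text{otherwise.}\end{cases}
\]
Given $\delta\in(0,1)$, call $G$ admissible if the root is unmarked, every unmarked node has at most one marked child, and $W_{\rm root}(G)\le 2N/\delta$. Let $\cG$ be the set of admissible markings.
\end{definition}

The empty marking is admissible. The union of two admissible markings leaves the root unmarked. It is also proper, because at most two of the three children of an unmarked node are marked.

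\subsubsection{Signed Block Average (SBA)}

Let $G$ be proper. An unmarked non-leaf node is \emph{regular} if none of its children is marked. Otherwise its first unmarked child is called its \emph{carrier}. For $I\notin G$ and $U\subset I$ we define numbers $c_I(U)$, depending on $G$. At a leaf, $c_I(U)=\one\{|U|\le1\}$. At a regular node, $c_I(U)=\prod_{i=1}^3c_{I_i}(U\cap I_i)$. At a node with carrier $J$, writing $u=|U\cap J|$,
\begin{equation}\label{eq:c}
c_I(U)=c_J(U\cap J)\times
\begin{cases}3^{u-1}(3-2u)&\text{if }U\subset J,\\ 3^u&\text{if }|U\setminus J|=1,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{definition}[Signed block average]\label{def:sba}
For a proper $G$ with unmarked root and an $n$-element subset $V$ of the root, let
\[
w_G(V)=\sum_{V\subset U\subset{\rm root}}(-1)^{|U|-n}\,\frac{n}{|U|}\,\lambda^{|U|}\,c_{\rm root}(U).
\]
For a bounded measurable symmetric function $f$ on $\cZ^n$, put $F_G(f)=\sum_Vw_G(V)f(Z_V)$ and
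\begin{equation}\label{eq:sba}
\Pi(f)=\min_{G_1\in\cG}\ \max_{G_2\in\cG}\ \frac{F_{G_1\cup G_2}(f)}{F_{G_1\cup G_2}(1)}.
\end{equation}
The SBA score of predictor $k$ is $\Pi(f_k)$.
\end{definition}

The weights are not random, and the data enter only through outputs of the base procedure. In the setting of Theorem~\ref{thm:main} all denominators in \eqref{eq:sba} are at least $1/4$.

\subsection{Assumptions}\label{sec:assume}

\begin{enumerate}
\item \textbf{Assumption 1}: All rows have the same law $\pi$.
\item \textbf{Assumption 2}: The lag $g$ satisfies $\beta(2^{j-1}g)\le(j+20)^{-8}=\gamma_j^4$ for all $j\ge1$.
\end{enumerate}
Every stationary process with $\beta(t)=o((\log t)^{-8})$ satisfies both, with a $g$ that does not depend on $T$.

\section{Signed Block Averaging - Analysis}

In what follows $C$ is a sufficiently large universal constant, and
\[
R(T,\tau)=C\left(\frac{\tau n}{T}+\frac1\delta\Big(\frac{(\tau+g)n}{T}\Big)^2\right),
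\qquad
\varepsilon_T=5\big(18+\log_3(T/g)\big)^{-8}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold. Let $\tau\ge\tau(T)$, $\delta\in(0,1)$ and $T\ge C(\tau+g)n/\sqrt\delta$. There is an event $\Omega\in\sigma(Z_1,\ldots,Z_T)$ with $\Pb(\Omega)\ge1-\delta-\varepsilon_T$ such that, for every bounded measurable symmetric $f$ on $\cZ^n$,
\[
\E\Big[\Big(\Pi(f)-\int f\,d\pi^n\Big)^2\one_\Omega\Big]\le R(T,\tau)\,\Var_{\pi^n}f .
\]
In particular, for every base procedure and every predictor $k$,
\[
\E\big[(\Pi(f_k)-p_{k,n})^2\one_\Omega\big]\le R(T,\tau)\,p_{k,n}(1-p_{k,n}).
\]
\end{theorem}

Algorithm~\ref{alg} turns the score into a selection rule. We assume that $T$ has the divisibility it requires, which can be arranged by dropping some final rows.

\begin{algorithm}[ht]
\caption{SBA Stable Selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z_1,\ldots,Z_T$, a base procedure $\hat S_n$, numbers $\phi,\delta\in(0,1)$, and positive integers $g,a_T,\mu,d$ with $T=2(2d-1)\mu a_T$.
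\STATE \textbf{Block:} Cut the series into blocks of length $a_T$ and keep the odd ones.
\STATE \textbf{Group:} Concatenate them, $\mu$ at a time, into $2d-1$ series of length $T'=\mu a_T$.
\STATE \textbf{SBA:} Compute the score $\Pi^{(i)}(f_k)$ on series $i$, for all $i$ and $k$.
\STATE \textbf{Output:} $\hat S^{\rm sba}=\{k:\operatorname{median}_i\Pi^{(i)}(f_k)\ge\phi\}$, with complement $\hat N^{\rm sba}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:control}
Let Assumptions 1 and 2 hold and let $T'\ge C(\tau(a_T)+g)n/\sqrt\delta$. Put $R=R(T',\tau(a_T))$. There is an event $\Omega$, not depending on the base procedure, with
\[
\Pb(\Omega^c)\le(2d-1)(\delta+\varepsilon_{T'})+2T\beta(a_T)/a_T,
\]
such that
\begin{align*}
\E\big[|\hat S^{\rm sba}\cap L_\theta|\,\one_\Omega\big]&\le\Big(\frac{4R}{(\phi-\theta)^2}\Big)^d\,\theta^{d-1}\;\E\big[|\hat S_n\cap L_\theta|\big]&&\text{for }0<\theta<\phi,\\
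\E\big[|\hat N^{\rm sba}\cap H_\theta|\,\one_\Omega\big]&\le\Big(\frac{4R}{(\theta-\phi)^2}\Big)^d(1-\theta)^{d-1}\,\E\big[|\hat N_n\cap H_\theta|\big]&&\text{for }\phi<\theta<1.
\end{align*}
\end{theorem}

\begin{enumerate}
\item \emph{Remark 1.} The first term of $R$ is Hoeffding's factor $n/T$, inflated as for a sample mean. The lag $g$ enters only the second term, which is no larger than the first once $T\ge(\tau+g)^2n/(\delta\tau)$.
\item \emph{Remark 2.} The event $\Omega$ is shared by all predictors, so its failure probability is not multiplied by $p$. No unimodality, exchangeability or better-than-random assumption is used.
\item \emph{Remark 3.} Exact recovery transfers too. Suppose $\hat S_n$ equals the signal set $S$ with probability at least $3/4$ on independent rows. For each $A\subset\{1,\ldots,p\}$, apply \eqref{eq:sba} to the averaged indicator of $\hat S_n=A$, and return an $A$ with the largest score. The variances of these functions sum to at most $1$, and a wrong answer forces a total squared error of at least $1/8$. In the setting of Theorem~\ref{thm:main} we thus recover $S$ with probability at least $1-8R(T,\tau)-\delta-\varepsilon_T$. The case $p=1$ covers every test of a hypothesis about $\pi$.
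\end{enumerate}

We turn to lower bounds. Say that accuracy $\eta$ is \emph{unattainable} on a family of problems if every estimator of $p_{1,n}$ has error at least $\eta$, with probability at least $1/4$, on some member of the family. All processes below are strictly stationary.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $1\le L\le T$ be integers.
\begin{enumerate}
\item[(a)] There are a base procedure and two processes on which accuracy $\frac1{14}\min\{1,\sqrt{Ln/T}\}$ is unattainable. Both have $\tau(T)\le2L$, $\beta(1)\le1/n$ and $\beta(L)=0$. They satisfy Assumption 2 with $g=1$ if $n\ge(21+\log_2L)^8$.
\item[(b)] If $n\ge4(1+T/L)$, there are a base procedure and a family of processes on which accuracy $0.45$ is unattainable. All have $\tau(T)\le2$ and satisfy Assumption 2 with $g=25L$.
\item[(c)] Let $n\le T$. There are a process with $\beta(t)\le2^{-t}$ and $\tau(T)\le3$, and two base procedures, with the following property. Consider estimators that see only outputs of the base procedure on $n$-element subsets of the rows, and that make at most $\frac12\exp\big((n-1)2^{-T/(n-1)}\big)$ calls. For these, accuracy $1/2$ is unattainable.
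\end{enumerate}
\end{theorem}

\begin{enumerate}
\setcounter{enumi}{3}
\item \emph{Remark 4.} Let $\tau\ge2$, $g\ge25$ and $T/(\tau+g)\ge(21+\log_2\tau)^8$. Consider all processes that satisfy Assumptions 1 and 2 and have $\tau(T)\le\tau$. By Theorem~\ref{thm:main}, every $p_{k,n}$ can be estimated within $1/20$, with probability $4/5$, when $n$ is at most a small constant times $T/(\tau+g)$. By (a) with $L=\lfloor\tau/2\rfloor$ and (b) with $L=\lfloor g/25\rfloor$, this fails when $n$ exceeds a large constant times $T/(\tau+g)$. The minimax effective sample size is therefore of order $T/(\tau+g)$.
\item \emph{Remark 5.} Take $L=\lfloor T^{1/(r+1)}\rfloor$ and $n\ge T/L$ in (a). Then $\beta(t)\le t^{-r}$. So the count $T^{r/(r+1)}$ given by blocking is optimal if only the mixing rate is known. Our upper bounds show that this worst case can arise only when some sample mean suffers a comparable loss.
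\end{enumerate}

\section{Theory in Practice}

If $\beta(t)\le c_\beta t^{-r}$ with $r>0$, Assumption 2 holds with $g=\lceil C_rc_\beta^{1/r}\rceil$, where $C_r=\sup_{j\ge1}2^{1-j}(j+20)^{8/r}$. If $\beta(t)\le e^{-c_\beta t}$, it holds with $g=\lceil25/c_\beta\rceil$. If in addition $\sum_t\rho(t)<\infty$, then by \eqref{eq:taubound} we may take $n$ proportional to $T$.

As an example, let $Z_t$ be a stationary Gaussian Markov chain in $\mathbb R^{p'}$ with maximal correlations $\rho(t)\le Ae^{-t/t_0}$, where $A,t_0\ge1$. A stable Gaussian VAR-X model driven by a stable Gaussian VAR has this form once enough lags are stacked in a row. Here $\tau(T)\le1+2At_0$. If $\rho(t)^2\le1/2$, the canonical correlations bound the mutual information of $Z_s$ and $Z_{s+t}$ by $p'\rho(t)^2$. Pinsker's inequality then gives $\beta(t)\le\sqrt{2p'}\rho(t)$, and this bound is trivial if $\rho(t)^2>1/2$. We may thus take $g=O(t_0\log(2Ap'))$. The dimension affects the required length of the series logarithmically, and it does not affect the leading error term.

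We have not optimized constants and report no experiments. The score \eqref{eq:sba} takes time exponential in $T$, and its purpose is to establish what the data allow.

\section{Conclusion}

Under $\beta$-mixing at a logarithmic rate, dependence limits an arbitrary selection procedure in just two ways: through the variance of sample means, and through one mixing lag. Both limits are real, and a signed subsample average attains the resulting sample size up to a constant. We do not know whether the logarithmic rate can be dropped, or whether the second-order term in $R$ is sharp. It also remains open which particular procedures, such as the lasso, allow the same guarantee in polynomial time.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\sigma=\tau+g$ and $M=2/\delta$. For a function $h$ on $\cZ^m$, $\norm h$ is its $L^2(\pi^m)$ norm. For a random variable, $\norm\cdot_2$ is its $L^2(\Pb)$ norm. All test functions are bounded and measurable. We use $\sum_{j\ge1}\gamma_j\le1/20$ and $\sum_{j\ge1}\gamma_j^2\le1/24000$.

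\subsubsection*{Step 1: The correct marking}

\begin{lemma}\label{lem:hahn}
Let $P$ and $Q$ be probability measures at total variation distance at most $b$. There is a set $A$ with $P(A^c)\le2b$ such that $P(\cdot\cap A)$ has a $Q$-density $r$ with $0\le r\le2$ and $\int(r-1)^2dQ\le2b$.
\end{lemma}

\begin{proof}
Let $x,y$ be the densities of $P,Q$ with respect to $P+Q$, and let $A=\{x\le2y\}$. On $A^c$ we have $x\le2(x-y)$ and $y\le x-y$. The first inequality gives $P(A^c)\le2b$. The second gives $\int|r-1|\,dQ\le\int|x-y|\,d(P+Q)\le2b$. Finally $|r-1|\le1$.
\end{proof}

Let $I$ have level $j\ge1$, and let $Q_I$ be the product of the laws of $Z_{I_1},Z_{I_2},Z_{I_3}$. By Assumption 2, used at each of the two gaps, the law of $Z_I$ is within $2\gamma_j^4$ of $Q_I$. Let $\chi_I$ be the indicator that $Z_I$ lies in the set given by Lemma~\ref{lem:hahn}. For every bounded function $Y$ of $Z_I$,
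\begin{equation}\label{eq:chi}
\Pb(\chi_I=0)\le4\gamma_j^4,\qquad
\E[\chi_I|Y|]\le2\,\E_{Q_I}|Y|,\qquad
\big|\E[\chi_IY]-\E_{Q_I}Y\big|\le2\gamma_j^2\,(\E_{Q_I}Y^2)^{1/2}.
\end{equation}
Define a random marking $G_*$ from the leaves upward: a non-leaf node $I$ is marked if $\chi_I=0$ or if at least two of its children are marked. Both $\one\{I\in G_*\}$ and $W_I(G_*)$ are functions of $Z_I$. Let $\Omega=\{G_*\in\cG\}$.

\begin{lemma}\label{lem:omega}
$\Pb(\Omega)\ge1-\delta-\varepsilon_T$.
\end{lemma}

\begin{proof}
Let $q_j$ be the maximum of $\Pb(I\in G_*)$ over nodes of level $j$. Then $q_0=0$, and \eqref{eq:chi} gives $q_j\le4\gamma_j^4+6q_{j-1}^2$. By induction $q_j\le5\gamma_j^4$, and hence also $q_{j-1}\le8\gamma_j^4$. Since $K>\log_3(T/g)-2$, the root is marked with probability at most $\varepsilon_T$.

Write $W_I=W_I(G_*)$. A marked child has cost zero, so
\[
W_I\le\sum_iW_{I_i}+\frac{100}{\gamma_j^2}\,\chi_I\sum_{i\ne i'}W_{I_i}\one\{I_{i'}\in G_*\}.
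\]
Let $x_j$ be the maximum of $\E W_I/|I|$ at level $j$, so that $x_0=1$. By \eqref{eq:chi}, each of the six terms in the last sum, multiplied by $\chi_I$, has mean at most $2x_{j-1}q_{j-1}|I|/3$. Thus $x_j\le x_{j-1}(1+3200\gamma_j^2)$, and $x_K\le2$. Markov's inequality gives $\Pb(W_{\rm root}>MN)\le\delta$. The remaining condition of Definition~\ref{def:adm} holds by construction.
\end{proof}

For a proper marking $G$ define $v_I=v_I(G)$ as follows. It is $0$ at a marked node, $|I|$ at a leaf, $\sum_iv_{I_i}$ at a regular node, and $(10/\gamma_j)v_J$ at a node of level $j$ with carrier $J$. Then $v_I\ge|I|$ for unmarked $I$. We claim that
\begin{equation}\label{eq:union}
v_{\rm root}(G_1\cup G_2)\le MN\qquad\text{for all }G_1,G_2\in\cG.
\end{equation}
It suffices to show $v_I(G_1\cup G_2)\le\sqrt{W_I(G_1)W_I(G_2)}$ for $I\notin G_1\cup G_2$. This holds at leaves. It passes to regular nodes by Cauchy--Schwarz. At a node with carrier $J$, both markings satisfy $W_I\ge W_J$, and at least one satisfies $W_I\ge100W_J/\gamma_j^2$. This proves \eqref{eq:union}.

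\subsubsection*{Step 2: Expansion around the marginal law}

For a set $U$ of times let $D_U=\sum_{t\in U}(\delta_{Z_t}-\pi)$, where $\delta_z$ is the point mass at $z$. For a proper $G$ we define random signed measures $\Lambda_{I,m}=\Lambda_{I,m}^G$ on $\cZ^m$. They are zero if $I\in G$. Otherwise $\Lambda_{I,0}=1$, $\Lambda_{I,1}=D_I$, and for $m\ge2$,
\begin{equation}\label{eq:Lambda}
\Lambda_{I,m}=
\begin{cases}
\displaystyle\frac{(-g\pi)^{\otimes m}}{m!}+\sum_{t\in I}\delta_{Z_t}\otimes\frac{(-g\pi)^{\otimes(m-1)}}{(m-1)!}&\text{at a leaf,}\\[3ex]
\displaystyle\chi_I\sum_{m_1+m_2+m_3=m}\Lambda_{I_1,m_1}\otimes\Lambda_{I_2,m_2}\otimes\Lambda_{I_3,m_3}&\text{at a regular node,}\\[3ex]
\chi_I\,3^{m-1}\big[(3-2m)\Lambda_{J,m}+D_{I\setminus J}\otimes\Lambda_{J,m-1}\big]&\text{at a node with carrier }J.
\end{cases}
\end{equation}

Fix $f$. For a finite configuration $\xi$ of points of $\cZ$, counted with multiplicity, let $\Phi(\xi)$ be the average of $f$ over its $n$-point subconfigurations. Set $\Phi(\xi)=0$ if $\xi$ has fewer than $n$ points. Put $\nabla_z\Phi(\xi)=\Phi(\xi+\delta_z)-\Phi(\xi)$. Let $\xi_x$ be a Poisson process with intensity $x\pi$, and define
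\[
h_m(z_1,\ldots,z_m)=\E\big[\nabla_{z_1}\cdots\nabla_{z_m}\Phi(\xi_n)\big].
\]
This function is symmetric and bounded by $2^m\sup|f|$. Also $h_0=\Pb({\rm Poisson}(n)\ge n)\int f\,d\pi^n$. Theorem~1.1 of \citet{last2011}, which holds for every square integrable function of a Poisson process, gives the equality in
\begin{equation}\label{eq:fock}
\sum_{m\ge0}\frac{n^m}{m!}\norm{h_m}^2=\E\,\Phi(\xi_n)^2\le\norm f^2.
\end{equation}
The inequality is Jensen's, conditionally on the number of points.

\begin{lemma}\label{lem:expand}
Let $G$ be proper with unmarked root. On the event that $\chi_I=1$ for all unmarked non-leaf nodes $I$,
\[
F_G(f)=\sum_{m\ge0}\lambda^m\Lambda_{{\rm root},m}^G(h_m).
\]
\end{lemma}

\begin{proof}
For a function $h$ on $\cZ$ and an unmarked node $I$, put
\[
P_I(s)=\sum_{U\subset I}c_I(U)\,s^{|U|}\prod_{t\in U}h(Z_t),\qquad E_I(s)=e^{-s|I|\pi(h)}P_I(s).
\]
At a leaf $P_I(s)=1+s\sum_{t\in I}h(Z_t)$, and at a regular node $E_I=E_{I_1}E_{I_2}E_{I_3}$. At a node with carrier $J$, \eqref{eq:c} says that
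\[
P_I(s)=P_J(3s)\Big(1+s\sum_{t\in I\setminus J}h(Z_t)\Big)-2sP_J'(3s).
\]
Since $|I\setminus J|=2|J|$, this becomes $E_I(s)=E_J(3s)\big(1+sD_{I\setminus J}(h)\big)-2sE_J'(3s)$. Comparing with \eqref{eq:Lambda}, we see by induction that the coefficient of $s^m$ in $E_I(s)$ is $\Lambda_{I,m}(h^{\otimes m})$.

By polarization, two finite signed measures on $\cZ^m$ that agree on all $h^{\otimes m}$ have the same symmetrization. Therefore
\begin{equation}\label{eq:sym}
\Lambda_{{\rm root},m}(h_m)=\sum_{|U|\le m}c_{\rm root}(U)\,\frac{(-N)^{m-|U|}}{(m-|U|)!}\int h_m(Z_U,y)\,\pi^{m-|U|}(dy).
\end{equation}

Let $\Psi$ be a bounded function of configurations, and let $\Psi_i$ be its mean on $i$ independent points. The function $\E\Psi(\xi_x)=e^{-x}\sum_i\Psi_ix^i/i!$ is entire in $x$, with derivative $\int\E\nabla_y\Psi(\xi_x)\,\pi(dy)$. Take $\Psi=\nabla_{Z_U}\Phi$, where $\nabla_{Z_U}=\prod_{t\in U}\nabla_{Z_t}$ and the data are held fixed. Its Taylor series at $x=n$, evaluated at $x=0$, gives
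\[
\nabla_{Z_U}\Phi(\emptyset)=\sum_{i\ge0}\frac{(-n)^i}{i!}\int h_{|U|+i}(Z_U,y)\,\pi^i(dy).
\]
Multiply \eqref{eq:sym} by $\lambda^m$, use $\lambda N=n$, and sum over $m$. The series converge absolutely, and the result is $\sum_Uc_{\rm root}(U)\lambda^{|U|}\nabla_{Z_U}\Phi(\emptyset)$.

Finally, $\nabla_{Z_U}\Phi(\emptyset)=\sum_{U'\subset U}(-1)^{|U|-|U'|}\Phi(Z_{U'})$. This vanishes if $|U|<n$. If $u=|U|\ge n$, the coefficient of $f(Z_V)$ in it, for an $n$-element set $V\subset U$, is
\[
\sum_{i=0}^{u-n}(-1)^{u-n-i}\binom{u-n}{i}\binom{n+i}{n}^{-1}
=n\int_0^1(s-1)^{u-n}(1-s)^{n-1}ds=(-1)^{u-n}\frac nu .
\]
Here we used $\binom{n+i}{n}^{-1}=n\int_0^1s^i(1-s)^{n-1}ds$. Summing over $U$ gives the weights $w_G(V)$.
\end{proof}

\subsubsection*{Step 3: Bounds that are uniform over markings}

The markings in \eqref{eq:sba} are chosen after seeing the data, so we need to bound a maximum over $G$. We do this by separating the dependence on $G$ from the dependence on the data.

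Consider a family $\Lambda=(\Lambda^G)$ of random signed measures on $\cZ^m$, attached to a node $I$ and indexed by proper markings. For a function $b=b(G)$ and a constant $c$, write $\Lambda\prec(b,c)$ if there is a finite representation $\Lambda^G=\sum_i\alpha_i(G)\nu_i$ with
\[
\sum_i\alpha_i(G)^2\le b(G)\ \text{ for all }G,\qquad\sum_i\E\,\nu_i(h)^2\le c\norm h^2\ \text{ for all }h.
\]
The $\alpha_i(G)$ are nonrandom. The $\nu_i$ are signed measures of bounded total variation that depend measurably on $Z_I$ and do not depend on $G$. Cauchy--Schwarz gives
\begin{equation}\label{eq:max}
\E\max_{G:\,b(G)\le b_0}\Lambda^G(h)^2\le b_0\,c\norm h^2.
\end{equation}
We use three rules.
\begin{itemize}
\item \emph{Sums.} If $\Lambda\prec(b,c)$ and $\Lambda'\prec(b',c')$, then $\Lambda+\Lambda'\prec(b+b',c+c')$.
\item \emph{Scaling.} Let $\Lambda\prec(b,c)$. Then $\Lambda\prec(tb,c/t)$ for any constant $t>0$, $x\Lambda\prec(x^2b,c)$ for any function $x(G)$, and $\chi_I\Lambda\prec(b,c)$.
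\item \emph{Products.} If two or three families $\Lambda^{(i)}\prec(b_i,c_i)$ are attached to distinct children of $I$, then $\chi_I\bigotimes_i\Lambda^{(i)}\prec(\prod_ib_i,\,2\prod_ic_i)$.
\end{itemize}
The first two are immediate. For the third, multiply out the representations and use \eqref{eq:chi} to pass to $Q_I$, at the cost of a factor $2$. The children are then independent. For two factors, conditioning on the second gives
\[
\sum_{i,i'}\E_{Q_I}(\nu_i\otimes\nu'_{i'})(h)^2\le c_1\int\sum_{i'}\E\,\nu'_{i'}\big(h(z,\cdot)\big)^2\,\pi^{m_1}(dz)\le c_1c_2\norm h^2.
\]
For three factors, repeat this step.

\begin{lemma}\label{lem:two}
For every node $I$ we have $D_I\prec(\sqrt{\sigma|I|},\sqrt{\sigma|I|})$ and $\Lambda_{I,2}\prec(C_1\sigma v_I,C_1\sigma|I|)$, with $C_1$ universal.
\end{lemma}

\begin{proof}
By \eqref{eq:tau} and Assumption 1, $D_I\prec(1,\tau|I|)$. Scaling gives the first claim.

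Let $\Gamma_I=\Lambda_{I,2}^\emptyset$ be the measure for the empty marking, and let $\norm h=1$. We show by induction on the level $j$ that
\begin{equation}\label{eq:Gamma}
\norm{\Gamma_I(h)}_2\le24\sigma|I|,\qquad|\E\Gamma_I(h)|\le\Big(\frac32+34\sum_{i=1}^j\gamma_i^2\Big)\sigma|I|\le2\sigma|I|.
\end{equation}
At a leaf, $\norm{\Gamma_I(h)}_2\le\frac32g^2\le\frac32\sigma|I|$. Otherwise $\Gamma_I(h)=\chi_IY$, where
\[
Y=\sum_i\Gamma_{I_i}(h)+\sum_{i<i'}(D_{I_i}\otimes D_{I_{i'}})(h).
\]
Under $Q_I$ the terms of the first sum are independent. Each term of the second sum has mean zero and $L^2$ norm at most $\sigma|I|/3$. Hence
\[
(\E_{Q_I}Y^2)^{1/2}\le\big(2+24/\sqrt3+1\big)\sigma|I|\le16.9\,\sigma|I|,\qquad\E_{Q_I}Y=\sum_i\E\Gamma_{I_i}(h).
\]
Since $16.9\sqrt2<24$, the last two inequalities in \eqref{eq:chi} give \eqref{eq:Gamma}.

Now put $\Delta_I=\Lambda_{I,2}-\one\{I\notin G\}\Gamma_I$. It vanishes at leaves and equals $\chi_I\sum_i\Delta_{I_i}$ at regular nodes. At a node with carrier $J$,
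\[
\Delta_I=-3\chi_I\Delta_J+X_J,\qquad X_J=-3\chi_I\Gamma_J+3\chi_ID_{I\setminus J}\otimes D_J-\Gamma_I.
\]
For each child $J$, the measure $X_J$ does not depend on $G$, and $\norm{X_J(h)}_2\le(48+2\sqrt2)\sigma|I|\le51\sigma|I|$. So $X_J\prec(\sigma|J|,\,3\cdot51^2\sigma|I|)$.

We claim that $\Delta_I\prec(\sigma v_I,\,\kappa_j\sigma|I|)$, where $\kappa_0=0$ and $\kappa_j=\kappa_{j-1}+\gamma_j(\kappa_{j-1}+9\cdot51^2)$. Split $\Delta_I$ into four pieces, by multiplying with the indicators that $I$ is regular or has a given one of its three children as carrier. By induction the regular piece is $\prec(\sigma v_I,\kappa_{j-1}\sigma|I|)$. The piece with carrier $J$ is
\[
\prec\Big(10\sigma v_J,\ \big(\kappa_{j-1}/3+3\cdot51^2\big)\sigma|I|\Big).
\]
Scaling it with $t=1/\gamma_j$ turns the first entry into $\sigma v_I$ and multiplies the second by $\gamma_j$. In each piece the first entry may be multiplied by the indicator of its case. The cases are disjoint, so adding the pieces proves the claim.

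Since $\sum_j\gamma_j\le1/20$, the $\kappa_j$ are bounded by a universal constant. Adding back $\one\{I\notin G\}\Gamma_I\prec(24\sigma v_I,24\sigma|I|)$ completes the proof.
\end{proof}

For $m\ge1$ and a constant $B$, define
\[
e_m(x)=\frac{1}{1000\,m^2}\left(\frac{(B\sigma x)^m}{m!}\right)^{1/2}.
\]

\begin{lemma}\label{lem:all}
There is a universal $B$ such that $\Lambda_{I,m}\prec(e_m(v_I),e_m(|I|))$ for all nodes $I$ and all $m\ge1$.
\end{lemma}

\begin{proof}
For large $B$, Lemma~\ref{lem:two} covers $m=1$ and $m=2$, and also gives $D_I\prec(e_1(|I|),e_1(|I|))$. At a leaf, $\norm{\Lambda_{I,m}(h)}_2\le g^m(m+1)\norm h/m!$. Since $\sigma\ge g$, this is at most $e_m(g)\norm h$ for all $m$ if $B$ is large. Fix such a $B$. We treat all $m\ge3$ by induction on the level.

The binomial theorem gives $x^iy^{m-i}/(i!(m-i)!)\le(x+y)^m/m!$, and $\sum_{i=1}^{m-1}i^{-2}(m-i)^{-2}\le16/m^2$. Thus
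\begin{equation}\label{eq:conv}
\sum_{i=1}^{m-1}e_i(x)e_{m-i}(y)\le0.016\,e_m(x+y).
\end{equation}
Put $e_0=1$, and consider triples with $m_1+m_2+m_3=m$ and at least two positive entries. Because $3(0.016)+0.016^2\le0.05$, the sum of $\prod_ie_{m_i}(x_i)$ over these triples is at most $0.05\,e_m(x_1+x_2+x_3)$.

Split $\Lambda_{I,m}$ into the same four pieces as before. In the regular piece, the three terms with only one positive $m_i$ contribute
\[
\sum_ie_m(v_{I_i})\le e_m(v_I)\qquad\text{and}\qquad3e_m(|I|/3)=3^{1-m/2}e_m(|I|)\le0.58\,e_m(|I|)
\]
to the two entries. This contraction is where $m\ge3$ is used. We bound the other terms by the product rule. The regular piece is then $\prec(1.05\,e_m(v_I),\,0.68\,e_m(|I|))$, and after scaling it is $\prec(e_m(v_I),\frac34e_m(|I|))$.

In the piece with carrier $J$, write $D_{I\setminus J}$ as a sum over the other two children. The product rule, \eqref{eq:conv} and $|J|\le v_J$ show that this piece is
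\[
\prec\big(9^{m-1}(4m^2+1)\,e_m(2v_J),\ 2e_m(|I|)\big).
\]
Scale with $t=24$. The second entry becomes $e_m(|I|)/12$. For $m\ge3$ we have $24(4m^2+1)/9\le5^m$, so the first entry is at most $45^me_m(2v_J)=e_m(4050\,v_J)$. This is at most $e_m(v_I)$, since $10/\gamma_j\ge4410$.

The four cases are disjoint and $\frac34+\frac3{12}=1$. Adding the pieces completes the induction.
\end{proof}

\subsubsection*{Step 4: Conclusion}

Let $\cG^+=\{G_1\cup G_2:G_1,G_2\in\cG\}$ and $y=B\sigma\sqrt M\lambda$. Since $\lambda\le9n/T$, the hypothesis on $T$ gives $y\le1/8$ if $C$ is large. By \eqref{eq:union}, \eqref{eq:max} and Lemma~\ref{lem:all},
\[
\Big\|\max_{G\in\cG^+}\lambda^m\big|\Lambda^G_{{\rm root},m}(h_m)\big|\Big\|_2\le\lambda^m\sqrt{e_m(MN)e_m(N)}\,\norm{h_m}\le y^{m/2}\Big(\frac{n^m}{m!}\Big)^{1/2}\norm{h_m}.
\]
The term $m=1$ does not depend on $G$, and \eqref{eq:tau} gives it the better bound $\lambda\sqrt{\tau N}\norm{h_1}=\sqrt{\tau\lambda}\,\sqrt n\norm{h_1}$. Summing, and using Cauchy--Schwarz with \eqref{eq:fock}, we get
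\begin{equation}\label{eq:total}
\Big\|\max_{G\in\cG^+}\Big|\sum_{m\ge1}\lambda^m\Lambda^G_{{\rm root},m}(h_m)\Big|\Big\|_2\le\big(\sqrt{\tau\lambda}+2y\big)\norm f.
\end{equation}

The denominator $F_G(1)$ does not depend on the data or on their law. To bound it, apply the argument above to $f=1$ and a constant process. Then all $\chi_I$ equal $1$ and the term $m=1$ vanishes. Lemma~\ref{lem:expand} gives $|F_G(1)-\Pb({\rm Poisson}(n)\ge n)|\le2y\le1/4$. A Poisson law with integer mean $n$ has median $n$, so $F_G(1)\ge1/4$ for all $G\in\cG^+$.

Return to the given process. Subtracting a constant from $f$ subtracts the same constant from $\Pi(f)$. We may therefore assume $\int f\,d\pi^n=0$, so that $h_0=0$ and $\norm f^2=\Var_{\pi^n}f$. On $\Omega$ the marking $G_*$ is available to both players in \eqref{eq:sba}, and hence
\[
\min_{G\in\cG}\frac{F_{G\cup G_*}(f)}{F_{G\cup G_*}(1)}\le\Pi(f)\le\max_{G\in\cG}\frac{F_{G_*\cup G}(f)}{F_{G_*\cup G}(1)}.
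\]
So $|\Pi(f)|\le4\max_{G\in\cG}|F_{G\cup G_*}(f)|$ on $\Omega$. Each $G\cup G_*$ contains every node with $\chi_I=0$, so Lemma~\ref{lem:expand} applies to it. By \eqref{eq:total},
\[
\E[\Pi(f)^2\one_\Omega]\le32\,(\tau\lambda+4y^2)\norm f^2\le R(T,\tau)\Var_{\pi^n}f.
\]
Together with Lemma~\ref{lem:omega} this proves the main claim. The last claim follows because $0\le f_k\le1$ implies $\Var_{\pi^n}f_k\le p_{k,n}(1-p_{k,n})$. \qed

\subsection{Proof of Theorem \ref{thm:control}}

Let $P$ be the joint law of the odd blocks and $Q$ the product of their laws. Separating one block at a time, as in \citet{yu1994}, shows that their distance is at most $b=T\beta(a_T)/(2a_T)$.

Under $Q$ the $2d-1$ concatenated series are independent, and each satisfies Assumption 1. Each also satisfies Assumption 2, because at most one of its independent blocks meets both a given past and a given future. Its variance inflation is at most $\tau(a_T)$, because variances add over blocks. Theorem~\ref{thm:main} thus provides an event $\Omega_i$ for series $i$.

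Let $A$ be the set of Lemma~\ref{lem:hahn} for $P$ and $Q$, and let $\Omega=A\cap\bigcap_i\Omega_i$. Then $P(\Omega^c)\le2b+b+(2d-1)(\delta+\varepsilon_{T'})$, which gives the stated bound.

For $k\in L_\theta$ and $\theta<\phi$, Chebyshev's inequality gives
\[
Q\big(\Omega_i\cap\{\Pi^{(i)}(f_k)\ge\phi\}\big)\le\frac{Rp_{k,n}}{(\phi-\theta)^2}.
\]
Selection on $\Omega$ requires at least $d$ of these independent events, and $P\le2Q$ on $A$. Hence
\[
P\big(\{k\in\hat S^{\rm sba}\}\cap\Omega\big)\le2\binom{2d-1}{d}\Big(\frac{Rp_{k,n}}{(\phi-\theta)^2}\Big)^d\le\Big(\frac{4R}{(\phi-\theta)^2}\Big)^d\theta^{d-1}p_{k,n}.
\]
Summing over $k\in L_\theta$ proves the first bound. For $k\in H_\theta$ and $\theta>\phi$, exclusion requires at least $d$ scores below $\phi$. The same argument with $1-p_{k,n}$ in place of $p_{k,n}$ proves the second bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

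We use Le Cam's argument. Suppose two laws of the observations, or two mixtures of laws, are at distance at most $1/2$, and their values of $p_{1,n}$ are separated by at least $2\eta$. Every test between them has error probabilities summing to at least $1/2$. Hence accuracy $\eta$ is unattainable.

\paragraph{(a)} Take a Poisson process on the line with rate $x/(Ln)$, where $0<x\le1/2$. Let $Z_t$ be the indicator that it has a point in $(t-L,t]$. Then $\beta(L)=0$, and so $\tau(T)\le2L$. A past and the adjacent future share an interval of length less than $L$. Resampling that interval for the future makes them independent, and changes the future with probability at most $2x/n$. So $\beta(1)\le1/n$. For $g=1$, Assumption 2 needs checking only when $2^{j-1}<L$, and there it follows from $n\ge(21+\log_2L)^8$.

Let the base procedure select predictor $1$ when some row equals $1$. Then $p_{1,n}=1-e^{-x}$. Compare $x=1/2-u$ with $x=1/2$, where $u=\frac14\min\{1,\sqrt{Ln/T}\}$. The data depend on an interval of length at most $2T$. The Kullback--Leibler divergence is therefore at most $\frac{2T}{Ln}\cdot2u^2\le\frac14$, and by Pinsker's inequality the distance is below $1/2$. The two values of $p_{1,n}$ differ by at least $e^{-1/2}u\ge\frac17\min\{1,\sqrt{Ln/T}\}$.

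\paragraph{(b)} Let $\ell$ be a large prime. A hidden line in the affine plane $\mathbb F_\ell^2$ starts uniform. At each step it is replaced, with probability $1/L$, by an independent uniform line. Given the lines, let the $X_t$ be independent, with $X_t$ uniform on the current line.

The marginal law is uniform on the plane, and $\beta(t)\le(1-1/L)^t\le e^{-t/L}$. So Assumption 2 holds with $g=25L$. Two independent points on a uniform line coincide with probability $1/\ell$, and otherwise form a uniform pair of distinct points. It follows that, for $t\ge1$,
\[
\Cov\big(h(X_s),h(X_{s+t})\big)=(1-1/L)^t\,\frac{\Var h(X_s)}{\ell+1}.
\]
Thus $\tau(T)\le2$ for large $\ell$.

Call a set of $n$ distinct points \emph{generic} if no three are collinear. For large $\ell$, $n$ independent uniform points are generic with probability at least $0.9$. We now hide a bit $b$ by additive secret sharing \citep{benaloh1988}. Independently for each generic set $V$, draw bits $(b_{V,x})_{x\in V}$ uniformly subject to their sum being $b$ modulo $2$. For each resulting table, let
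\[
Z_t=\big(X_t,(b_{V,X_t})_{V\ni X_t}\big).
\]
For a fixed table this is a one-to-one function of $X_t$, so $\beta$ and $\tau$ are unchanged. The base procedure selects predictor $1$ when its $n$ points form a generic set $V$ and their shares for $V$ sum to $1$. Then $p_{1,n}=0$ if $b=0$, and $p_{1,n}\ge0.9$ if $b=1$.

The expected number of lines used up to time $T$ is at most $1+T/L$, and a generic set has at most two points on each line. By Markov's inequality, $\{X_1,\ldots,X_T\}$ contains a generic set with probability at most $2(1+T/L)/n\le1/2$. When it contains none, at least one share of every $V$ is unobserved. The distinct observed shares are then independent fair bits, whatever the value of $b$. The two mixtures over tables are thus at distance at most $1/2$.

\paragraph{(c)} Let $Z_1$ be uniform on $[0,1]$. At each step keep the current value with probability $1/2$, and otherwise draw a new uniform value. Then $\beta(t)\le2^{-t}$ and $\tau(T)\le3$. The first base procedure always selects predictor $1$, so $p_{1,n}=1$. The second selects it when two rows are equal, so $p_{1,n}=0$.

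Fix $n$ times with consecutive differences $t_1,\ldots,t_{n-1}$. By convexity, the probability that their rows contain no tie is
\[
\prod_{i=1}^{n-1}(1-2^{-t_i})\le\exp\Big(-\sum_{i=1}^{n-1}2^{-t_i}\Big)\le\exp\big(-(n-1)2^{-T/(n-1)}\big).
\]
Consider the calls that an estimator makes when every answer is ``selected''. These calls are independent of the data. By a union bound, with probability at least $1/2$ the second procedure also answers ``selected'' to all of them. The two laws of the transcript are therefore at distance at most $1/2$. \qed

\end{document}
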